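# Learning Gaussian Graphical Models from Glauber Dynamics Without Timestamps

Claude

*Autonomous unpublished manuscript*

## Abstract

Known algorithms for learning a Gaussian graphical model from Glauber dynamics use the order in which different coordinates update. We ask what can be learned when this order is lost, so that each coordinate reports only the list of values it took. We show that the graph can still be recovered, with no dependence on the mixing time. If every edge has normalized strength at least $\alpha$ and the normalized precision matrix has largest eigenvalue at most $\Lambda$, then $(\Lambda/\alpha)^{O(\sqrt\Lambda)}\log n$ values per coordinate suffice, from a stationary or zero start. This is polynomial in $1/\alpha$ for all bounded-degree, planar, bipartite or attractive models, however ill-conditioned. Losing the order does have a cost: $\Omega(\alpha^{-4}\log n)$ values are necessary, whereas the rate with the order is $\alpha^{-2}$. We attain the exponent $4$ for diagonally dominant models.

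The main algorithm rests on an exact identity. A sequence of fourth-order statistics of two lists is a combination of decaying exponentials, except that its first term has an excess proportional to the squared edge weight. We estimate these statistics by maximizing over coarse alignments of the lists, and we isolate the excess with a Chebyshev polynomial.

## 1 Introduction

A *Gaussian graphical model* (GGM) is a distribution $\mathcal N(0,\Sigma)$ on $\mathbb R^n$, together with the graph $G$ that joins $i$ and $j$ when the precision matrix $\Theta=\Sigma^{-1}$ has $\Theta_{ij}\ne0$. Missing edges are conditional independences, and *structure learning* is the problem of finding $G$. The scale-free parameters of the model are

$$\Theta'_{ij}=\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}.$$

If $G$ has maximum degree $d$ and $|\Theta'_{ij}|\ge\alpha$ on its edges, an exhaustive search finds $G$ from $O(d\log n/\alpha^2)$ independent samples [MVL20].

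Shen, Wu, Majid and Moitra [SWMM26] showed that one trajectory of Glauber dynamics can replace these samples, however slowly the chain mixes. Their algorithm runs in polynomial time and uses $O(d^3\log n/\alpha^5)$ updates per coordinate. It tests a pair by waiting for the update pattern $iiji$, and they explain why the same argument fails for $iji$. The method is thus sensitive to the position of a single update.

Observing such a pattern requires a shared clock. Suppose instead that every node keeps its own log and appends its new value whenever it updates. The $k$th entries of two logs are then written about $\sqrt k$ time units apart, and no pattern involving two nodes is visible. The logs do not even say which values were held at the same moment. We therefore ask:

> *Can the graph be learned from the separate logs of the nodes, with no information on how they interleave and no bound on the mixing time? If so, what does the missing order cost?*

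We show that it can, and that the dependence on edge strength necessarily worsens from $\alpha^{-2}$ to at least $\alpha^{-4}$.

### 1.1 Results

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences, and $0<\delta\le1/2$.

**Definition 1.1 ($(\alpha,\Lambda)$-model).** Let $0<\alpha<1$ and $\Lambda\ge2$. A GGM is an *$(\alpha,\Lambda)$-model* if $|\Theta'_{ij}|\ge\alpha$ on every edge and $\lambda_{\max}(\Theta')\le\Lambda$.

The smallest eigenvalue, which governs mixing, is unrestricted. The largest is at most the chromatic number of $G$ (Section 3.1). So we may take $\Lambda=d+1$ for degree $d$, $\Lambda=4$ for planar graphs, and $\Lambda=2$ for bipartite graphs. We may also take $\Lambda=2$ for attractive models, those with $\Theta_{ij}\le0$ for all $i\ne j$.

**Definition 1.2 (Glauber logs).** Each coordinate has an independent rate-one Poisson clock. When the clock of $i$ rings, $X_i$ is redrawn from

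$$\mathcal N\Big(-\sum_{j\ne i}\frac{\Theta_{ij}}{\Theta_{ii}}X_j,\ \frac1{\Theta_{ii}}\Big).$$

Unless stated otherwise, the initial state has law $\mathcal N(0,\Sigma)$. The *log of length $T$* of node $i$ is $x_i(0),\dots,x_i(T)$, where $x_i(k)$ is its value after its own $k$th update. The learner sees only the logs.

**Theorem 1.3 (Structure learning).** *There is an algorithm, running in time polynomial in $n$ and $T$, that is given $\alpha$, $\Lambda$ and the logs of an $(\alpha,\Lambda)$-model, and outputs $G$ with probability at least $1-\delta$ whenever*

$$T\ge(\Lambda/\alpha)^{C\sqrt\Lambda}\log(n/\delta).$$

The same bound holds if the chain starts from zero. Appendix A proves this for all sub-Gaussian starts, so the chain need not be near equilibrium at any time.

Theorem 1.3 follows from the next result by taking $\varepsilon=\alpha/3$, thresholding at $\alpha/2$, and applying a union bound over pairs.

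**Theorem 1.4 (Learning edge magnitudes).** *Let $\lambda_{\max}(\Theta')\le\Lambda$, where $\Lambda\ge2$, and let $0<\varepsilon<1$. From the logs of $i$ and $j$ alone, a polynomial-time algorithm estimates $|\Theta'_{ij}|$ to within $\varepsilon$ with probability at least $1-\delta$ whenever*

$$T\ge(\Lambda/\varepsilon)^{C\sqrt\Lambda}\log(1/\delta).$$

In particular, all the other nodes may be hidden. Under a condition that forces fast mixing, we obtain an explicit exponent.

**Theorem 1.5 (Learning under diagonal dominance).** *Suppose that $\sum_{j\ne i}|\Theta'_{ij}|\le1-\gamma$ for every $i$, where $\gamma\in(0,1)$ is known, and that $|\Theta'_{ij}|\ge\alpha$ on edges. A polynomial-time algorithm recovers $G$ from the logs with probability at least $1-\delta$ whenever*

$$T\ge\alpha^{-4}\big(\gamma^{-1}\log(n/(\alpha\delta))\big)^C.$$

This exponent is optimal.

**Theorem 1.6 (Lower bound).** *Let $n\ge C$, $\alpha\le c$ and $T\le c\,\alpha^{-4}\log n$. For every estimator there is a model with one edge, of strength $\alpha$, whose graph it recovers from logs of length $T$ with probability at most $1/2$.*

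**Remark 1.7 (Limitations).** We do not know whether Theorem 1.3 can be made polynomial in $\Lambda$, or whether the exponent $4$ is attainable for all models. Unlike [SWMM26], we do not handle worst-case initial states, and Theorem 1.4 does not give the signs of the entries. The constants in our exponents are large and have not been optimized.

### 1.2 Related work

**Learning from Glauber dynamics.** This subject began with Ising models [BGS17], and Tirukkonda, Rayas and Dasarathy [TRD25] introduced the Gaussian case. Besides their algorithm, the authors of [SWMM26] prove a lower bound of $\Omega(\alpha^{-2}\log n)$. Tirukkonda and Dasarathy [TD26] match its dependence on $\alpha$ without mixing. For Ising models, [GMM25] weaken the observations by hiding updates that do not change a spin. All these works observe the order of the changes. To our knowledge, learning without that order has not been studied.

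| Result | Updates per coordinate | Order observed | Models | Start |
|---|---|---|---|---|
| [SWMM26] | $O(d^3\alpha^{-5}\log n)$ | yes | all | any |
| [TD26] | $\widetilde O(d^4\alpha^{-2})$ | yes | all | any |
| Theorem 1.3 | $(\Lambda/\alpha)^{O(\sqrt\Lambda)}\log n$ | no | all | stationary or zero |
| Theorem 1.5 | $\widetilde O(\alpha^{-4})$ | no | diagonally dominant | stationary |
| Theorem 1.6 | $\Omega(\alpha^{-4}\log n)$ | no | one edge | stationary |

**Unknown sampling times and correspondences.** Masry [Mas80] estimates the spectrum of a single process sampled at unobserved Poisson times. We have a separate clock for each coordinate, and the clocks drive the process. In broken-sample problems (see [GWX26]), an unknown permutation hides the correspondence between two data sets. Our correspondence is a random monotone path.

**Planted paths.** Arias-Castro, Candès, Helgason and Zeitouni [ACHZ08] show that a uniformly random directed path of length $m$ in planar Gaussian noise becomes detectable at signal strength $m^{-1/4}$. The exponent $4$ above has the same origin. Sections 6 and 7 adapt their strip statistic and their second-moment argument. Coarse-graining a path at the diffusive scale is standard for directed polymers [Lac10]. The main new difficulty is that two logs can be strongly dependent without an edge between them.

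## 2 Technical Overview

Assume that $\Theta$ has unit diagonal, and let $\Delta_i(k)=x_i(k)-x_i(k-1)$.

**What survives without the order.** Given the order of all updates, the increments are jointly Gaussian. Let $\varphi(k,l)$ be the conditional covariance of $\Delta_i(k)$ and $\Delta_j(l)$. We do not know which $l$ is close in time to $k$, so we use quantities that sum over all $l$. The sum of $\varphi(k,l)$ telescopes and says nothing about the edge. The next candidates are

$$\psi_r=\mathbb E\sum_l\varphi(k,l)\,\varphi(k+r,l),\qquad r\ge1.$$

**An edge appears as an excess at lag one.** Each $\psi_r$ contains contributions from all paths between $i$ and $j$. We show that these contributions are built from exponentials $x^r$ with $x\in[1/(1+\Lambda),1]$, with one exception. The term $\psi_1$ has an additional summand

$$\frac{\Theta_{ij}^2}{\big(\sum_u\Theta_{iu}^2\big)^2}.$$

For example, an isolated edge of small weight $\theta$ has $\psi_{r+1}\approx\theta^2\big(\mathbf 1_{r=0}+(r-5)2^{-r-2}\big)$. A polynomial that equals $1$ at zero and is small on the interval suppresses everything except the excess. Chebyshev polynomials play a similar role in support-size estimation [WY19].

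**Estimating the sums.** By polarization, it suffices to estimate sums of squared covariances. These terms are nonnegative, so a band of pairs $(k,l)$ around the true alignment collects nearly all of their mass, and no band collects more than the total. We maximize an empirical covariance over bands of width about $w$. Following the alignment costs $o(1/w)$ bits per entry, while the noise has variance of order $w$ per entry. The maximization therefore does not overfit when $w$ is large.

**Why mixing does not enter.** The squared covariances between one increment and all increments more than $R$ entries later have expected sum at most $1/R$, for every $\Theta$.

**The lower bound.** Two independent alignments of length $L$ share about $\sqrt L$ pairs. Each shared pair adds $\alpha^2$ to the logarithm of the second moment of the likelihood ratio. A stretch of $\alpha^{-4}$ updates therefore carries only a constant amount of information.

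## 3 Preliminaries

Multiplying coordinate $i$ by $\sqrt{\Theta_{ii}}$ turns the dynamics of $\Theta$ into that of $\Theta'$. From now on $\Theta$ has unit diagonal, and the algorithm receives each log multiplied by an unknown positive constant. The *schedule* $\mathcal S$ is the sequence of updated nodes. Its entries are independent and uniform on $[n]$.

### 3.1 Glauber dynamics as a product of projections

We use the standard description of Gaussian Gibbs sampling by projections (see [Ami91]). Choose unit vectors $v_1,\dots,v_n\in\mathbb R^n$ with $\langle v_i,v_j\rangle=\Theta_{ij}$, and put

$$P_u=I-v_uv_u^\top,\qquad A=\sum_uv_uv_u^\top.$$

The matrices $A$ and $\Theta$ have the same eigenvalues. Each class of a proper coloring contributes an orthogonal projection to $A$, so $\lambda_{\max}(\Theta)$ is at most the chromatic number. For an attractive model, the Perron–Frobenius theorem applied to $I-\Theta$ gives $\lambda_{\max}(\Theta)<2$.

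The vector $Y=\sum_uX_uv_u$ is initially standard Gaussian. An update of $u$ with fresh noise $\epsilon\sim\mathcal N(0,1)$ has increment $\epsilon-\langle v_u,Y\rangle$, and it replaces $Y$ by $P_uY+\epsilon v_u$. Thus $Y$ remains standard Gaussian, even given the schedule.

To *pass* a vector through a sequence of updates is to apply the corresponding projections in turn. We repeatedly use

$$\|P_uz\|^2=\|z\|^2-\langle v_u,z\rangle^2.\tag{1}$$

**Lemma 3.1.** *Given $\mathcal S$, the increments are centered and jointly Gaussian, each has variance $2$, and their covariance matrix has norm at most $4$. Two distinct updates, at nodes $u$ and $u'$, have increments with covariance $-\langle v_{u'},z\rangle$. Here $z$ is $v_u$ passed through the updates strictly between them, in the direction from the update of $u$ to that of $u'$.*

*Proof.* An increment at $u$ has covariance $v_u$ with the resulting $Y$, and each later update applies its projection to this covariance vector. This gives the formula when the update of $u$ comes first. The other case follows by transposition.

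For the norm, give the $s$th update, at node $u_s$, a weight $a_s$. Set $z_0=0$, $z_s=P_{u_s}z_{s-1}+a_sv_{u_s}$ and $b_s=\langle v_{u_s},z_{s-1}\rangle$. The weighted sum of increments has variance $2\sum_sa_s(a_s-b_s)$. Since $\|z_s\|^2=\|z_{s-1}\|^2+a_s^2-b_s^2$, we have $\|b\|\le\|a\|$. The variance is therefore at most $4\|a\|^2$. ∎

### 3.2 Gaps and dissipation

Fix $i\ne j$. A *gap* is the word of updates strictly between consecutive updates of $i$. We count the initial segment as a gap following a fictitious update number $0$. Gaps are independent, and each word of length $m$ over $[n]\setminus\{i\}$ has probability $n^{-m-1}$. This law is invariant under reversal.

Prepend independent gaps, so that the updates of $i$ and of $j$ are indexed by $\mathbb Z$. For the $k$th update of $i$ and the $l$th update of $j$, define $\varphi(k,l)$ by the covariance formula in Lemma 3.1. By (1),

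$$|\varphi(k,l)|\le1,\qquad\sum_l\varphi(k,l)^2\le2.$$

Let $E_R^\pm(k)$ be the squared norm of $v_i$ after it is passed from update $k$ of $i$ toward update $k\pm R$, excluding both endpoints. The next lemma is an instance of the $O(1/t)$ analysis of randomized coordinate descent [Nes12, LX15].

**Lemma 3.2.** *For every $\Theta$ and every $R\ge1$, we have $\mathbb E\,E_R^\pm(k)\le1/R$.*

*Proof.* By reversal, it suffices to treat $E_R^+$. Write the vector after $s$ updates as $z_s=\sum_ua_uv_u$, and put $\Phi_s=\|a\|^2+\|z_s\|^2$. Then $\Phi_0=2$.

An update of $u$ subtracts $\langle v_u,z_s\rangle$ from $a_u$. By (1), it changes $\Phi_s$ by $-2a_u\langle v_u,z_s\rangle$, whose average over $u$ is $-2\|z_s\|^2/n$. Since $\Phi_s\ge0$,

$$\sum_{R\ge1}\mathbb E\,E_R^+(k)=\frac1n\sum_{s\ge0}\mathbb E\|z_s\|^2\le1.$$

The terms on the left are nonincreasing in $R$. ∎

### 3.3 Concentration inequalities

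**Fact 3.3 (Gaussian concentration; Hanson–Wright [Ada15]).** *Let $F$ be a centered random vector that is a $K$-Lipschitz function of a standard Gaussian vector. For every vector $a$, matrix $W$ and $t>0$,*

$$\mathbb P[|\langle a,F\rangle|>t]\le2\exp\Big(-\frac{t^2}{2K^2\|a\|^2}\Big),$$

$$\mathbb P\big[|F^\top WF-\mathbb EF^\top WF|>t\big]\le2\exp\Big(-c\min\Big\{\frac{t^2}{K^4\|W\|_F^2},\frac t{K^2\|W\|}\Big\}\Big).$$

**Fact 3.4 (Hoeffding with local dependence [Jan04]).** *Suppose that $\xi_1,\dots,\xi_N$ lie in intervals of length $b$, and that every subfamily with indices at least $m$ apart is independent. Their average differs from its mean by more than $t$ with probability at most $2\exp(-2Nt^2/(mb^2))$.*

## 4 Estimation Without an Alignment

For a filter $q=(q_0,\dots,q_D)$, define

$$\varphi_q(k,l)=\sum_{r=0}^Dq_r\varphi(k+r,l),\qquad\Psi(q)=\mathbb E\sum_l\varphi_q(0,l)^2.$$

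For $r\ge1$, also let $\rho_r=-\mathbb E[\Delta_i(1)\Delta_i(1+r)]$.

**Theorem 4.1.** *Let $D\ge1$, $\|q\|_1\le1$ and $0<\tau\le1/2$. Suppose that the logs of $i$ and $j$ have length $T\ge(D/\tau)^C\log(1/\delta)$. A polynomial-time algorithm estimates $\Psi(q),\rho_1,\dots,\rho_D$, all to within $\tau$, with probability at least $1-\delta$.*

Section 4.1 defines the statistic, and Section 4.2 bounds its signal and its noise.

### 4.1 The alignment statistic

Set $\omega^2=c\tau$ with $c$ small, and then $h=\lceil(D/\tau)^C\rceil$ with $C$ large. In particular, $h\ge\max\{12,D,\omega^{-4}\}$. Put $w=h^2$ and $L=h^3$, and let $N$ be the largest multiple of $L$ with $4N\le T$. In this section, *with high probability* means with failure probability at most $CD\exp(-cN/h^7)$.

**Normalization.** Consider $N^{-1}\sum_{k=1}^N\Delta_i(k)\Delta_i(k+r)$ for $0\le r\le D$. Lemma 3.1 and Fact 3.3 concentrate it around its mean given $\mathcal S$. That mean is $2$ if $r=0$. Otherwise it is an average of bounded terms that each depend on $r$ consecutive gaps, so Fact 3.4 applies. With high probability, the averages are therefore within $\omega^2$ of $2,-\rho_1,\dots,-\rho_D$.

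This determines the unknown scale of each log to relative error $O(\omega^2)$, and it gives the required estimates of the $\rho_r$.

Multiply each log by the integer power of $1+\omega^2$ nearest to $\omega$ divided by its estimated scale. The increments become $\omega_i\Delta_i$ and $\omega_j\Delta_j$, where $\omega_i,\omega_j=\omega(1+O(\omega^2))$. Only $O(1)$ deterministic values of $(\omega_i,\omega_j)$ are possible in this range. By a union bound, we may treat them as fixed.

**Features.** For $k\in[N]$ and $l\in[4N]$, put

$$f_k=\cos\Big(\omega_i\sum_rq_r\Delta_i(k+r)\Big),\qquad g_l=\cos\big(\omega_j\Delta_j(l)\big).$$

Centered jointly Gaussian variables satisfy

$$\operatorname{Cov}(\cos U,\cos V)=e^{-(\operatorname{Var}U+\operatorname{Var}V)/2}\big(\cosh\operatorname{Cov}(U,V)-1\big).$$

Consequently,

$$\operatorname{Cov}(f_k,g_l\mid\mathcal S)=\big(1+O(\omega^2)\big)\frac{\omega^4}2\varphi_q(k,l)^2.\tag{2}$$

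**Alignments.** Cut $[N]$ into blocks $\{bL+1,\dots,bL+L\}$, for $0\le b<N/L$. An *alignment* selects some blocks and assigns each selected block an integer $s_b\in[0,2N]$. We require $s_{b'}\ge s_b+L/2$ for selected blocks $b<b'$.

We identify the alignment with the $N\times4N$ zero-one matrix $W$ in which

$$W_{bL+r,\,l}=1\iff b\text{ is selected and }|l-s_b-r|\le3w\qquad(r\in[L]).$$

Every column meets at most four blocks. All row and column sums are thus $O(w)$, so $\|W\|\le Cw$ and $\|W\|_F^2\le CNw$. An alignment is determined by its set of blocks and its set of values $s_b$, so there are at most $(CL)^{N/L}$ alignments.

Writing $\bar f,\bar g$ for the empirical means, define

$$Z(W)=\sum_{k,l}W_{kl}(f_k-\bar f)(g_l-\bar g),\qquad\widehat\Psi=\frac2{\omega^4N}\max_WZ(W).$$

The maximum is the weight of a heaviest path in an acyclic graph on the pairs $(b,s_b)$. It can therefore be computed in polynomial time.

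### 4.2 Signal and noise

**Lemma 4.2.** *With high probability,*

$$\max_W\sum_{k,l}W_{kl}\varphi_q(k,l)^2=N\big(\Psi(q)+O(1/h)\big).$$

*Proof.* Let $\nu(k)$ be the index of the last update of $j$ before update $k$ of $i$. Then $\nu(0)=0$, and the increments of $\nu$ are independent geometric variables with mean $1$ and variance $2$. Put

$$S_k=\sum_{\nu(k-w)<l\le\nu(k+D+w)}\varphi_q(k,l)^2,\qquad F_k=\sum_r|q_r|\big(E_w^+(k+r)+E_w^-(k+r)\big).$$

By Cauchy–Schwarz and (1),

$$S_k\le\sum_l\varphi_q(k,l)^2\le S_k+F_k.$$

Lemma 3.2 gives $\mathbb EF_k\le2/w$, and hence $\mathbb ES_k=\Psi(q)+O(1/w)$. Both variables lie in $[0,2]$ and depend on at most $3w$ consecutive gaps. By Fact 3.4, with high probability

$$\sum_{k=1}^NS_k=N\big(\Psi(q)+O(1/h)\big),\qquad\sum_{k=1}^NF_k=O(N/h).$$

This proves the upper bound for all $W$ at once.

For the lower bound, call block $b$ *steady* if $|\nu(bL+r)-\nu(bL)-r|\le w$ for all $r\in[L]$. By Kolmogorov's inequality, a block is unsteady with probability at most $2L/w^2=2/h$, independently of the others. With high probability, at most a $3/h$ fraction of the blocks are unsteady, and $\nu(N)\le2N$.

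Select the steady blocks and set $s_b=\nu(bL)$. This is an alignment, because $\nu$ increases by at least $L-w\ge L/2$ across a steady block. If $k$ lies in a steady block and is at least $w+D$ from its ends, then row $k$ of $W$ covers every term of $S_k$. Only $O(N/h)$ indices $k$ are excluded. ∎

**Lemma 4.3.** *With high probability, every alignment satisfies*

$$\Big|Z(W)-\sum_{k,l}W_{kl}\operatorname{Cov}(f_k,g_l\mid\mathcal S)\Big|\le CN\sqrt{\frac{D\log h}h}.$$

*Proof.* Let $\tilde f=f-\mathbb E[f\mid\mathcal S]$, $\tilde g=g-\mathbb E[g\mid\mathcal S]$ and $m=\mathbb E[f\mid\mathcal S]-\mathbb Ef$. Each $m_k$ is centered, bounded by $1$, and determined by $D$ consecutive gaps. There is no such term for $g$, since every increment has conditional variance exactly $2$. Given $\mathcal S$, the vector $(\tilde f,\tilde g)$ is a $2$-Lipschitz function of a standard Gaussian, by Lemma 3.1 and $\|q\|_1\le1$.

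By Facts 3.3 and 3.4, with high probability $\bar f$ and $\bar g$ are within $h^{-3}$ of their expectations. Then, for every $W$,

$$Z(W)=\tilde f^\top W\tilde g+m^\top W\tilde g+O(N/h).\tag{3}$$

Since a column meets at most four blocks, $\|W^\top m\|^2\le4\sum_bQ_b$, where

$$Q_b=\sum_{l\in\mathbb Z}\Big(\sum_{r\in[L]:\,|l-r|\le3w}m_{bL+r}\Big)^2.$$

These variables do not depend on $W$. They satisfy $Q_b\le CLw^2$ and $\mathbb EQ_b\le CLwD$, and nonadjacent blocks use disjoint gaps. Fact 3.4 gives $\sum_bQ_b\le CNwD$ with high probability.

Condition on such a schedule, and take $t=C_1N\sqrt{D\log h/h}$ with $C_1\ge1$. By Fact 3.3, each of the first two terms in (3) is within $t$ of its conditional mean, except with probability

$$2\exp\big(-c\min\{t^2/(NwD),\,t/w\}\big)\le2\exp\big(-cC_1(N/L)\log h\big).$$

For large $C_1$, a union bound over the $(CL)^{N/L}$ alignments leaves failure probability at most $4e^{-N/L}$. The two conditional means are the sum in the statement and zero. ∎

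*Proof of Theorem 4.1.* We have already estimated the $\rho_r$. Since $\Psi(q)\le2$, equation (2) and the two lemmas give

$$|\widehat\Psi-\Psi(q)|\le C\Big(\omega^2+\frac1h+\omega^{-4}\sqrt{\frac{D\log h}h}\Big)\le\tau.$$

The failure probability is at most $\delta$ once $N\ge Ch^7\log(D/\delta)$. ∎

## 5 Main Algorithm

We now prove Theorem 1.4. Section 5.1 derives the identity that separates a direct edge from indirect dependence. Section 5.2 combines it with Theorem 4.1.

### 5.1 Properties of the statistic

Put

$$\psi_r=\mathbb E\sum_l\varphi(0,l)\varphi(r,l),\qquad\kappa=\langle v_i,Av_i\rangle=\sum_u\Theta_{iu}^2\in[1,\Lambda],\qquad J=\Big[\frac1{1+\Lambda},1\Big].$$

The expected product of the projections in one gap, in either direction, is

$$H=\frac1n\sum_{m\ge0}\Big(\frac1n\sum_{u\ne i}P_u\Big)^m=\Big(I+\sum_{u\ne i}v_uv_u^\top\Big)^{-1}=(A+P_i)^{-1}.$$

Its eigenvalues lie in $J$. Let $y_r=H(P_iH)^rv_i$ for $r\ge0$. This is the expected result of passing $v_i$ from update $0$ of $i$ to just before update $r+1$. In particular, $\rho_{r+1}=\langle v_i,y_r\rangle$.

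**Lemma 5.1.** *There is a vector $z\perp v_i$ with $\|z\|\le1$ such that, for all $r\ge0$,*

$$\psi_{r+1}=\sum_{a+b=r}\langle v_j,y_a\rangle\langle v_j,y_b\rangle+2\langle z,y_r\rangle.\tag{4}$$

*Proof.* We split the sum over updates of $j$ by their position relative to updates $0$ and $r+1$ of $i$.

First consider the gap between updates $a$ and $a+1$, where $0\le a\le r$. A gap with one marked occurrence of $j$ is a concatenation $\sigma j\sigma'$, where $\sigma,\sigma'$ are arbitrary words avoiding $i$. Its probability is $n^{-|\sigma|-1}n^{-|\sigma'|-1}$. Summing over the marked occurrence is therefore the same as drawing $\sigma$ and $\sigma'$ as independent gaps. The factors $\varphi(0,l)$ and $\varphi(r+1,l)$ then depend on disjoint sets of gaps. Their means are $-\langle v_j,y_a\rangle$ and $-\langle v_j,y_{r-a}\rangle$. This gives the first sum in (4).

Next consider an update $l$ of $j$ after update $r+1$ of $i$. Let $\Pi_l$ be the product of the projections strictly between them. Let $\xi$ be $v_i$ passed from update $0$ through update $r+1$ inclusive. Then

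$$\varphi(0,l)\varphi(r+1,l)=\langle v_j,\Pi_l\xi\rangle\langle v_j,\Pi_lv_i\rangle.$$

The vector $\xi$ is independent of the $\Pi_l$ and has mean $P_iy_r$. The matrix $M=\mathbb E\sum_l\Pi_l^\top v_jv_j^\top\Pi_l$ does not depend on $r$, and $0\preceq M\preceq I$ by (1). These updates thus contribute $\langle z,y_r\rangle$, where $z=P_iMv_i$.

By reversal, the updates of $j$ before update $0$ contribute the same amount. ∎

**Lemma 5.2.** *For every vector $a$ with $\|a\|\le1$, there is a signed measure $\mu_a$ on $\{0\}\cup J$, of total variation at most $1$, such that*

$$\langle a,y_r\rangle=\int x^r\,d\mu_a(x)\quad(r\ge0),\qquad\mu_a(\{0\})=\frac{\langle a,v_i\rangle}\kappa.$$

*Here $0^0=1$.*

*Proof.* Let $K=H^{1/2}P_iH^{1/2}$, so that $\langle a,y_r\rangle=\langle H^{1/2}a,K^rH^{1/2}v_i\rangle$. Expanding in an orthonormal eigenbasis of $K$ defines $\mu_a$. Cauchy–Schwarz and $\|H\|\le1$ bound its total variation.

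The nonzero eigenvalues of $K$ are those of $H$ compressed to $v_i^\perp$, so they lie in $J$. The kernel of $K$ is spanned by $e=H^{-1/2}v_i/\sqrt\kappa$. This is a unit vector, because $\langle v_i,H^{-1}v_i\rangle=\kappa$. The mass at zero is therefore

$$\langle H^{1/2}a,e\rangle\langle e,H^{1/2}v_i\rangle=\langle a,v_i\rangle/\kappa.\qquad∎$$

Thus $\mu_{v_j}$ has an atom at zero exactly when $i$ and $j$ are adjacent, while $\mu_z$ never has one.

**Proposition 5.3.** *Let $p(x)=\sum_rp_rx^r$ be a polynomial with $p(0)=1$ and $|p|,|p'|\le\eta$ on $J$. Then*

$$\Big|\sum_rp_r\psi_{r+1}-\frac{\Theta_{ij}^2}{\kappa^2}\Big|\le4\eta,\qquad\Big|\sum_rp_r\rho_{r+1}-\frac1\kappa\Big|\le\eta.$$

*Proof.* The second sum is $\int p\,d\mu_{v_i}$, which gives the second bound. By (4), the first sum is

$$\iint\frac{xp(x)-yp(y)}{x-y}\,d\mu_{v_j}(x)\,d\mu_{v_j}(y)+2\int p\,d\mu_z,$$

where the quotient is read as a polynomial in $x$ and $y$.

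At $(0,0)$ the quotient is $1$, and this point has mass $\Theta_{ij}^2/\kappa^2$. At $(x,0)$ and $(0,x)$ with $x\in J$, the quotient is $p(x)$. On $J^2$ it is a value of $(xp(x))'$ on $J$, by the mean value theorem. So it has magnitude at most $2\eta$ on the rest of the support. Finally, $\mu_z$ is supported on $J$, so the last term has magnitude at most $2\eta$. ∎

### 5.2 Retrieving the edge magnitude

**Lemma 5.4.** *For $0<\eta\le1/2$, there is a polynomial as in Proposition 5.3 with degree $m=O(\sqrt\Lambda\log(\Lambda/\eta))$ and $\sum_r|p_r|\le10^m$.*

*Proof.* The map $t(x)=1+2/\Lambda-2(1+1/\Lambda)x$ sends $J$ onto $[-1,1]$. Let $T_m$ be the Chebyshev polynomial of degree $m$, and put $p(x)=T_m(t(x))/T_m(t(0))$.

The denominator is at least $\frac12(1+2/\sqrt\Lambda)^m$. On $J$, the numerator has magnitude at most $1$ and its derivative has magnitude at most $3m^2$. This gives the bound on $m$.

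All roots of $p$ are positive, so its coefficients alternate in sign. Hence $\sum_r|p_r|=p(-1)\le T_m(5)\le10^m$. ∎

> **Algorithm 1: EdgeMagnitude$(i,j,\Lambda,\varepsilon)$.**
>
> 1. Set $\eta=\varepsilon^2/(100\Lambda^2)$ and take $p$ from Lemma 5.4.
> 2. Set $Q=1+10^m$ and $q^\pm=(\pm1,p_0,\dots,p_m)/Q$.
> 3. Use Theorem 4.1, with $D=m+1$ and $\tau=\eta/Q^2$, to estimate $\Psi(q^\pm)$ and $\rho_1,\dots,\rho_D$.
> 4. Set $\widehat\psi=\frac{Q^2}4\big(\widehat\Psi(q^+)-\widehat\Psi(q^-)\big)$ and $\widehat\rho=\sum_rp_r\widehat\rho_{r+1}$.
> 5. Return $\max\{\widehat\psi,0\}^{1/2}/\widehat\rho$.

*Proof of Theorem 1.4.* Expanding the squares gives

$$\frac{Q^2}4\big(\Psi(q^+)-\Psi(q^-)\big)=\sum_rp_r\psi_{r+1}.$$

By Theorem 4.1 and Proposition 5.3, with probability at least $1-\delta$,

$$|\widehat\psi-\Theta_{ij}^2/\kappa^2|\le5\eta,\qquad|\widehat\rho-1/\kappa|\le2\eta.$$

Then $\kappa\max\{\widehat\psi,0\}^{1/2}$ is within $\Lambda\sqrt{5\eta}<\varepsilon/4$ of $|\Theta_{ij}|$, and $|\kappa\widehat\rho-1|\le\varepsilon/100$. So the output is within $\varepsilon$ of $|\Theta_{ij}|$. The required length is

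$$(D/\tau)^C\log(2/\delta)=(\Lambda/\varepsilon)^{O(\sqrt\Lambda)}\log(1/\delta).\qquad∎$$

## 6 Learning Under Diagonal Dominance

We prove Theorem 1.5 using second moments of the values themselves. Let $B=I-\Theta$. Write $\|\cdot\|_\infty$ for the largest absolute row sum and $\|\cdot\|_{\max}$ for the largest absolute entry, so that $\|B\|_\infty\le1-\gamma$.

Take $T$ to be the threshold in the theorem, rounded up, and put $\ell=\log(nT/(\gamma\delta))$. In this section, $\widetilde O$ hides fixed powers of $\ell/\gamma$.

### 6.1 Properties of the statistic

Let $w=\lceil C\sqrt{T\ell}\rceil$ and define

$$\widehat\Gamma_{ij}=\frac1T\sum_{\substack{k,l\in[T],\ |k-l|\le w\\(i,k)\ne(j,l)}}x_i(k)x_j(l).$$

**Lemma 6.1.** *With probability at least $1-\delta$,*

$$\|\widehat\Gamma-2(\Sigma^2-\Sigma)\|_{\max}=\widetilde O(T^{-1/4}).$$

*The same holds when the logs are normalized by their estimated scales.*

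*Proof.* By Poisson tail bounds, with probability at least $1-\delta/4$ every node satisfies both of the following, for a suitable constant $C_1$.

- It updates at least once and at most $C\ell$ times in every subinterval of $[0,3T]$ of length $C_1\ell$.
- For $k\le2T$, its $k$th update occurs within $C_1\sqrt{T\ell}$ of time $k$.

*Gaussian fluctuations.* Condition on the clocks. Consider an update of $i$ at time $s$ and an update of $j$ at time $t>s$. The covariance of the two new values is found by starting from $z=\Sigma e_i$, applying $z_u\leftarrow(Bz)_u$ at each update in $(s,t]$, and reading off $z_j$.

Initially $\|z\|_\infty\le1/\gamma$. This norm never increases, and it shrinks by a factor $1-\gamma$ over any period in which every node updates. On the event above, the covariance therefore has magnitude at most

$$\gamma^{-1}(1-\gamma)^{\lfloor(t-s)/(C_1\ell)\rfloor}.\tag{5}$$

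So the conditional covariance matrix of any two logs has absolute row sums $\widetilde O(1)$. By Fact 3.3, with probability at least $1-\delta/4$ every $T\widehat\Gamma_{ij}$ is within $\widetilde O(\sqrt{Tw}+w)=\widetilde O(T^{3/4})$ of its conditional mean.

*The conditional mean.* Let $t_0=\lceil C\ell^2/\gamma\rceil$, which is at most $\sqrt T$. Consider ordered pairs consisting of an update of $i$ and a distinct update of $j$, at most $t_0$ apart in time. Let $\xi_a$ be the sum of the conditional covariances of those pairs whose earlier member lies in $[a,a+1)$.

For $a<T$, all these pairs satisfy $|k-l|\le w$. Pairs further apart in time contribute at most $1$ in total, by (5). Cutting off by time rather than by index affects $\widetilde O(\sqrt T)$ updates. The conditional mean of $T\widehat\Gamma_{ij}$ is therefore $\sum_{a=0}^{T-1}\xi_a+\widetilde O(\sqrt T)$.

An update of $u$ acts on $z$ by $I-e_ue_u^\top\Theta$, so the expected action over a period of length $t$ is $e^{-t\Theta}$. Since $\Theta\succeq\gamma I$,

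$$\mathbb E\xi_a=2\int_0^{t_0}\big(Be^{-t\Theta}\Sigma\big)_{ij}\,dt=2(\Sigma^2-\Sigma)_{ij}+O(1/T).$$

The variable $\xi_a$ depends only on the clocks in $[a,a+t_0+1)$. Its magnitude is at most $\gamma^{-1}$ times the square of a Poisson variable of mean $2t_0+2$. Truncation at a level $\widetilde O(1)$ thus changes its mean by $O(1/T)$, and with probability at least $1-\delta/8$ it changes none of the $\xi_a$ for any pair $i,j$. Fact 3.4 now bounds the deviations of all the sums $\sum_a\xi_a$ by $\widetilde O(\sqrt T)$, with further failure probability $\delta/8$.

*Scales.* As in Section 4.1, the squared increments give all scales to relative error $\widetilde O(T^{-1/2})$, with probability at least $1-\delta/4$. This changes $\widehat\Gamma$ entrywise by $\widetilde O(T^{-1/2})$. ∎

### 6.2 Edge detection

Lemma 6.1 shows that $I+2\widehat\Gamma$ estimates $S=(2\Sigma-I)^2$ entrywise, with error $\eta=\widetilde O(T^{-1/4})$. We must recover $\Theta$ from $S$ without losing a factor depending on $n$.

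*Proof of Theorem 1.5.* The matrix $2\Sigma-I=(I+B)(I-B)^{-1}$ is positive definite. For $y>0$,

$$\frac2{1+y}=\frac4\pi\int_0^{\pi/2}\frac{\sin^2t}{y^2\cos^2t+\sin^2t}\,dt.$$

With $M_t=\cos^2t\,S+\sin^2t\,I$, it follows that

$$\Theta=\frac4\pi\int_0^{\pi/2}\sin^2t\;M_t^{-1}\,dt.\tag{6}$$

We have the factorization

$$M_t=(I-B)^{-2}(I+e^{2\mathrm it}B)(I+e^{-2\mathrm it}B).$$

It shows that $\|M_t^{-1}\|_\infty\le K:=4/\gamma^2$, and that the integrand in (6) is entrywise $O(\gamma^{-4})$-Lipschitz.

We invert $M_t$ by the linear programming method of [CLL11]. Form $\widehat M_t$ using $I+2\widehat\Gamma$ in place of $S$, and find a matrix $\Omega_t$ with

$$\|\Omega_t\|_\infty\le K,\qquad\|\Omega_t\widehat M_t-I\|_{\max}\le K\eta.$$

The true inverse is feasible. Every feasible point satisfies $\|\Omega_tM_t-I\|_{\max}\le2K\eta$. Since $M_t^{-1}$ is symmetric,

$$\|\Omega_t-M_t^{-1}\|_{\max}=\|(\Omega_tM_t-I)M_t^{-1}\|_{\max}\le2K^2\eta.$$

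A Riemann sum for (6) with $T$ points now estimates $\Theta$ with entrywise error $\widetilde O(T^{-1/4})$. This is less than $\alpha/2$ by the choice of $T$, so thresholding absolute values at $\alpha/2$ gives $G$. ∎

## 7 Information-Theoretic Lower Bound

We prove Theorem 1.6. The bound holds even if the two logs of each candidate edge are resynchronized after every $\Theta(\alpha^{-4})$ updates.

### 7.1 The hard family

Form $\lfloor n/2\rfloor$ disjoint pairs of nodes. Choose one pair uniformly, set its off-diagonal entries to $\alpha$, and let $\Theta$ agree with the identity elsewhere. Different pairs evolve independently.

Let $L=\lfloor c_0\alpha^{-4}\rfloor$, where $c_0$ is a small constant. We may assume that $L$ is large, since $\alpha\le c$. A *segment* consists of $L$ consecutive updates of one pair. Their order is a uniformly random monotone lattice path $\sigma$ from $(0,0)$ to some point $(a,L-a)$. The *record* of the segment consists of $a$ and the vector

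$$z=\big(x(0),\dots,x(a),\,y(0),\dots,y(L-a)\big)$$

of values of the two nodes, including the initial ones. Let $P$ and $Q$ be the laws of the record with and without the edge. Under $Q$, the vector $z$ is standard Gaussian given $\sigma$.

### 7.2 A bound on the divergence

**Lemma 7.1.** $D_{\mathrm{KL}}(P\,\|\,Q)\le C$.

*Proof.* Join $x(k)$ to $y(l)$ for each point $(k,l)$ of $\sigma$. This gives a tree with $L+2$ vertices. Let $A_\sigma$ be its adjacency matrix, and let $D_\sigma$ be diagonal with entries $\deg_\sigma(v)-1$. Multiplying the initial density and the update densities shows that the likelihood ratio given $\sigma$ is

$$\mathcal L_\sigma(z)=\sqrt{1-\alpha^2}\,\exp\Big(-\tfrac12z^\top(\alpha A_\sigma+\alpha^2D_\sigma)z\Big).$$

*Removing irregular paths.* Call $\sigma$ *regular* if $\sum_v\deg_\sigma(v)^4\le C_0L$. Each maximal run of $r$ updates of one node produces one vertex of degree $r+1$, and all other vertices are leaves. The run lengths are dominated by $L$ independent geometric variables. For a large absolute constant $C_0$, Chebyshev's inequality shows that $\sigma$ is irregular with probability $O(1/L)$.

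Reveal whether $\sigma$ is regular, and reveal $\sigma$ itself if it is not. This can only increase the divergence. Given any $\sigma$, each update contributes $\alpha^2/(2(1-\alpha^2))$ to the divergence, and the initial state contributes at most $2\alpha^2$. Irregular paths therefore contribute $O(\alpha^2)$ in total.

*Two regular paths.* Let $\sigma,\sigma'$ be regular paths with the same endpoint, and let $V$ be the number of their common points. Put

$$M=\alpha(A_\sigma+A_{\sigma'})+\alpha^2(D_\sigma+D_{\sigma'}).$$

This matrix is symmetric and entrywise nonnegative. Let $R$ be the diagonal matrix of its row sums, so that $R_{vv}\le2\alpha(\deg_\sigma(v)+\deg_{\sigma'}(v))$. We have $\|R^{-1/2}MR^{-1/2}\|\le1$. Hölder's inequality for Schatten norms then gives, for small $c_0$,

$$\operatorname{tr}M^4\le\operatorname{tr}R^4\le256C_0\alpha^4L\le1/16.$$

In particular, $\|M\|\le1/2$. Counting entries gives

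$$\operatorname{tr}M=2L\alpha^2,\qquad\operatorname{tr}M^2\le4\alpha^2(L+1+V)+1,\qquad\operatorname{tr}M^3\ge0.$$

For $|x|\le1/2$ we have $-\log(1+x)\le-x+x^2/2-x^3/3+x^4$. Hence

$$\mathbb E_Q[\mathcal L_\sigma\mathcal L_{\sigma'}]=(1-\alpha^2)\det(I+M)^{-1/2}\le e^{1+\alpha^2V}.\tag{7}$$

*Averaging over paths.* Let $\pi$ be the law of $a$ conditioned on regularity. For two independent uniform paths, put

$$h_a=\mathbb E\big[e^{\alpha^2V}\mathbf 1\{\text{both end at }(a,L-a)\}\big].$$

A divergence is at most the logarithm of the second moment of the likelihood ratio. Regularity has probability at least $1/2$. So (7) and Jensen's inequality bound the contribution of regular paths by

$$\sum_a\pi_a\log\frac{4e\,h_a}{\pi_a^2}\le\log(4e)+\log\sum_ah_a+\sum_a\pi_a\log\frac1{\pi_a}.\tag{8}$$

The integer-valued law $\pi$ has variance at most $L/2$, so its entropy is at most $\frac12\log L+C$.

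It remains to show that $\sum_ah_a\le CL^{-1/2}$. Two paths from a common point meet after $s$ steps with probability $u(s)=\binom{2s}s4^{-s}\le s^{-1/2}$. Expanding over sets of intermediate meeting times gives

$$\sum_ah_a=e^{2\alpha^2}\sum_{r\ge0}(e^{\alpha^2}-1)^r\sum_{\substack{s_0+\dots+s_r=L\\s_0,\dots,s_r\ge1}}u(s_0)\cdots u(s_r).$$

Some $s_k$ is at least $L/(r+1)$, and $\sum_{s=1}^Lu(s)\le2\sqrt L$. The inner sum is therefore at most $(r+1)^{3/2}L^{-1/2}(2\sqrt L)^r$. For small $c_0$ we have $2\sqrt L(e^{\alpha^2}-1)\le1/2$, so the series is $O(L^{-1/2})$. Substituting into (8) proves the lemma. ∎

### 7.3 Fano's method

*Proof of Theorem 1.6.* Give the learner the records of the first $K=\lceil8T/L\rceil$ segments of every pair. With or without an edge, these records form a stationary sequence, and each depends on the earlier ones only through its initial values. By the chain rule and Lemma 7.1, the data under any model in the family have divergence at most $CK$ from the data under the empty graph. Fano's inequality bounds the probability of identifying the edge by

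$$\frac{CK+\log2}{\log\lfloor n/2\rfloor}.$$

This is at most $1/4$ when $n\ge C$ and $T\le c\,\alpha^{-4}\log n$.

The learner can simulate logs of length $T$ by concatenating the records and padding any short log with independent standard Gaussians. The result can be coupled to agree with the true logs unless an endpoint of the edge has fewer than $T$ of its pair's first $8T$ updates. By Chebyshev's inequality, this has probability at most $2/9$. An estimator based on the logs thus succeeds with probability at most $1/4+2/9<1/2$, on average over the family. ∎

## A Starting Away from Equilibrium

For $\beta\ge1$, call the initial state *$\beta$-sub-Gaussian* if it is independent of the clocks and update noises and satisfies

$$\mathbb E\exp\langle a,X(0)\rangle\le\exp(\beta^2a^\top\Sigma a/2)\qquad\text{for all }a\in\mathbb R^n.$$

The zero state qualifies with $\beta=1$. Independent coordinates $X_i(0)\sim\mathcal N(0,1/\Theta_{ii})$ qualify with $\beta=\sqrt\Lambda$.

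**Proposition A.1.** *Theorems 1.3, 1.4 and 4.1 hold from a $\beta$-sub-Gaussian start, with the required length multiplied by $\beta^C$.*

*Proof.* It suffices to treat Theorem 4.1. Run a second chain from an independent stationary state, using the same schedule and noises. The initial difference $\zeta$ of the two vectors $Y$ satisfies $\mathbb Ee^{\langle a,\zeta\rangle}\le e^{\beta^2\|a\|^2}$, and each update applies its projection to this difference.

The first $T$ increments of node $i$ in the two chains therefore differ by $K\zeta$, where the matrix $K$ depends only on the schedule. By (1), $\|K\|\le1$. Up to sign, the $k$th row of $K$ is $v_i$ passed backward from update $k$ to the start. Its squared norm is thus at most $E_R^-(k)$ whenever $k\ge R$. By Lemma 3.2 and Fact 3.4,

$$\|K\|_F^2\le R+2T/R$$

except with probability $2e^{-2T/R^3}$.

For a fixed matrix $K$, the inequality of [HKZ12] gives

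$$\|K\zeta\|^2\le2\beta^2\big(2\|K\|_F^2+3t\|K\|^2\big)$$

with probability at least $1-e^{-t}$. Set $\iota=\omega^6/w$ and $R=\lceil C\beta^2/\iota^2\rceil$, with $\omega,w$ as in Section 4.1. If $T\ge CR^3\log(1/\delta)$, then with probability at least $1-\delta/2$ the increment sequences of both $i$ and $j$ are within Euclidean distance $\iota\sqrt T$ of their stationary versions.

Such a perturbation changes the empirical second moments in Section 4.1 by $O(\iota)$. The multipliers therefore still lie among $O(1)$ deterministic values, for all of which the stationary analysis holds. For fixed multipliers, $f$ and $g$ change by $O(\iota\sqrt N)$ in norm. Since $\|W\|\le Cw$, every $Z(W)$ changes by $O(\iota wN)$. Hence $\widehat\Psi$ changes by $O(\iota w/\omega^4)=O(\omega^2)$, which is absorbed in the error bound of Theorem 4.1. ∎
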